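# Spectral Analysis of Arbitrary Data

Claude

*Autonomous unpublished manuscript*

> I frame no hypotheses.
> — Isaac Newton, *Principia, General Scholium.*

> It is a capital mistake to theorize before one has data.
> — Arthur Conan Doyle, *A Scandal in Bohemia.*

## ABSTRACT

Guarantees for spectral collaborative filtering usually assume that the data is a low rank matrix plus independent noise. We show that both assumptions can be dropped when there are many users and each reveals little. Take any $m\times n$ matrix over a fixed alphabet of size $q$, and reveal each entry independently with probability $d/m$, where $m$ is at least a large constant times $d$. We give a polynomial time spectral algorithm that predicts the omitted entries, up to any fixed excess loss, as well as an oracle that knows the entire matrix except for the order of its columns. It needs $q^{(2+o(1))d}(m+q^{2d})\log m$ columns. Direct tabulation needs about $(m/d)^{d}$.

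We also locate the thresholds. Let $d\to\infty$, $q^{2d}\le m\le q^{O(d)}$ and $n=mq^{\alpha d}$. Matching the oracle is impossible for $\alpha<1$ and possible for $\alpha>1$. Low degree polynomials fail for $\alpha<2$, and the spectral algorithm succeeds for $\alpha>2$.

## 1. INTRODUCTION

Azar, Fiat, Karlin, McSherry and Saia [1] explained the success of spectral data mining with a generative model. Entries of a matrix are sampled, corrupted and partly omitted, and the singular value decomposition (SVD) recovers their expectations. The explanation has two premises: the expectations form a nearly low rank matrix, and the entries are independent. Those authors leave the first premise to empirical justification, and they single out the second as perhaps the main limitation of their model.

This paper asks what spectral analysis achieves with neither premise. Our model has three parts.

1. **The data.** $A$ is an arbitrary $m\times n$ matrix with entries in an alphabet $[q]$. Rows are items and columns are users. Any noise is already part of $A$.

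2. **The omissions.** Each entry is revealed independently with probability $p=d/m$, so a user reveals about $d$ ratings. The result is denoted $A^*$.

3. **The loss.** For each omitted entry, a predictor looks at $A^*$ and picks an action $y$ from a finite set. It pays $L(A_{ij},y)\in[0,1]$. Its *risk* is the expected payment at a uniformly random position, given that this position is omitted.

An arbitrary matrix cannot be reconstructed, so we need a benchmark. Consider an oracle that is shown all of $A$. The columns are then permuted uniformly at random, entries are omitted, and the oracle must predict them. It has unlimited time. Let $\mathrm{OPT}(A)$ be the least risk it can achieve.

**The goal:** given $A^*$, achieve risk close to $\mathrm{OPT}(A)$, for every $A$.

### 1.1 Contributions of this Paper

Our main result is that a spectral algorithm achieves this goal with a number of users nearly linear in the number of items, for fixed $d$.

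**THEOREM 1.** *Fix $q\ge2$ and $0<\delta<1$. There are a constant $C$ and a randomized polynomial time algorithm, with input $A^*,d,\epsilon,L$, such that the following holds. Let $d\ge1$, $0<\epsilon<1/2$, $m\ge C(d+\log(1/\epsilon))$ and*
$$n\ \ge\ \epsilon^{-C}\,q^{(2+\delta)d}\,(m+q^{2d})\log m .$$
*Then for every $A\in[q]^{m\times n}$ the risk of the algorithm is at most $\mathrm{OPT}(A)+\epsilon$.*

The exponential dependence on $d$ is unavoidable, and our second result identifies the exponents. Say that a function of $A^*$ has *degree at most $D$* if, for each set of revealed positions, it is a sum of functions that each depend on at most $D$ revealed values.

**THEOREM 2.** *Fix $q\ge2$ and $0<\delta<1$.*

*(a) Without the bound on running time, Theorem 1 holds under the weaker condition $n\ge\epsilon^{-C}q^{(1+\delta)d}m$.*

*Now let $d\to\infty$ and $m\ge2d$, and let the loss be 1 for a wrong guess and 0 for a right one. There is a random $m\times n$ matrix $A$ with $\mathbf E\,\mathrm{OPT}(A)=o(1)$ and the following properties.*

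*(b) If $n\le q^{(1-\delta)d}m$, every predictor has expected risk at least $1-1/q-o(1)$.*

*(c) If $n\le q^{(2-\delta)d}m$ and $m\ge q^{\delta d}$, every $f$ of degree at most $q^{\delta d/40}$ satisfies*
$$\big|\mathbf E\big[f(A^*)\,(\mathbf 1[A_{ij}=a]-1/q)\big]\big|\le o(1)\,\sqrt{\mathbf E f(A^*)^2}$$
*for all $i,j,a$, conditionally on $(i,j)$ being omitted.*

Part (c) is an unconditional statement about polynomials. For general efficient algorithms it is evidence of the kind developed in [18], and not a proof.

#### Justification of the Benchmark

Suppose $A$ is random, and its law does not change when the users are renamed. The entries may otherwise be dependent in any way, across rows and across columns. The Bayes predictor for this law is one of the strategies open to the oracle. Hence the algorithm of Theorem 1 is within $\epsilon$ of the Bayes risk for all such laws at once, without knowing the law. Benchmarks of this type come from compound decision theory [17, 10] and competitive distribution estimation [15].

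The oracle can use structure that no low rank approximation captures. Index the rows by $y\in\mathbb F_2^r$, and let the columns be the vectors $((-1)^{x\cdot y})_y$, each repeated equally often. This matrix has full row rank, and all its singular values are equal. Yet $d=2r$ entries almost always determine a column. By Theorem 1, our algorithm predicts almost all omitted entries from $m^{O(1)}$ columns, without being told the labels $y$.

Our results concern sparse observations, $d=O(\log(n/m))$. They do not replace the low rank theory for larger $d$, where Theorem 2(b) shows that some assumption is needed.

### 1.2 Applications

Theorem 1 comes from a general result, Theorem 9, on learning the joint distribution of a few observations of a random object.

#### Collaborative filtering

Earlier guarantees restrict either the data or the competitor. Restrictions on the data include low rank [1], small nuclear norm [6], a latent variable model with finite spectrum [3], and a mixture of few well conditioned components [12]. Results for arbitrary data compete with matrices of small norm [11]. One-sided completion [5, 21] recovers pairwise statistics of a low rank matrix from very few entries per user.

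The oracle uses the joint statistics of about $d+1$ items. A given tuple of that size is revealed in a column with probability $(d/m)^{d+1}$, which is why tabulation is so costly. Efficient tensor completion [2] still asks for $m^{\Omega(d)}$ observations. To our knowledge, Theorem 1 is the first guarantee against an unrestricted predictor, on unrestricted data, in which the power of $m$ does not grow with $d$.

#### Information retrieval and link analysis

Analyses of latent semantic indexing assume a small number of topics [16, 1]. Li, Rabani, Schulman and Swamy [13] allow an arbitrary mixture, provided it lies in a subspace of small dimension. Corollary 10 needs no bound on the dimension. It learns the law of short documents under the single condition that no document favors a word by more than a given factor over the corpus average. It learns this law only, and does not identify topics.

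#### The method and its sources

The key fact is that pairwise statistics control all higher ones. A direction in which the data has small second moment contributes little to every joint distribution of bounded order. The second moment has bounded trace, so only boundedly many directions matter, whatever the rank.

To handle high orders efficiently we repeat the SVD on tensor products of the subspaces already found. Nested subspaces of this kind were used by Liu and Li [14] and by Diakonikolas and Kane [8] for mixtures of $k$ components, where $k$ bounds the dimensions. Here there are no components, and a typical column may be far from every subspace we construct. The analysis therefore rests on operator norms and traces.

#### Paper Layout

Section 2 collects background. Section 3 shows that singular subspaces suffice to describe joint distributions, and Section 4 finds these subspaces from samples. Section 5 contains the applications and the proofs of Theorems 1 and 2. Two lemmas are deferred to the Appendix.

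## 2. PRELIMINARIES

### 2.1 Objects, Tokens and Moments

Let $W$ be a finite set of *tokens*, and let $\mu$ be a strictly positive distribution on $W$. A *$B$-bounded population* is a list of distributions $\nu_1,\dots,\nu_n$ on $W$ with $\nu_j\le B\mu$ pointwise. Object $j$ emits independent tokens from $\nu_j$.

For a rating matrix we take $W=[m]\times[q]$ with $\mu$ uniform, and let $\nu_j$ be uniform on the $m$ pairs $(i,A_{ij})$. Every rating matrix is then a $q$-bounded population.

Let $H=L^2(\mu)$, so that $H^{\otimes s}=L^2(\mu^{\otimes s})$. Put $x_j=\nu_j/\mu$. Then $0\le x_j\le B$ and $\|x_j\|^2\le B$. Define
$$T_s=\frac1n\sum_j x_j^{\otimes s},\qquad C_s=\frac1n\sum_j x_j^{\otimes s}\,(x_j^{\otimes s})^T .$$
The function $T_s$ is the density, with respect to $\mu^{\otimes s}$, of $s$ tokens emitted by a random object. The operator $C_s$ is $T_{2s}$ arranged as a matrix. By Cauchy–Schwarz, two densities at distance $\epsilon$ in $H^{\otimes s}$ define measures at $\ell_1$ distance at most $\epsilon$.

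### 2.2 Three Standard Facts

Write $T_s^S$ and $C_s^S$ for the same averages taken over a set $S$ of objects.

**LEMMA 3.** *If $S$ is a uniform sample of $N$ objects, with or without replacement, then $\mathbf E\|T_s^S-T_s\|^2\le B^s/N$ and $\mathbf E\|C_s^S-C_s\|^2\le B^{2s}/N$.*

PROOF. The variance of a sample mean is at most $1/N$ times the second moment, and $\|x_j^{\otimes s}\|^2\le B^s$. The operator norm of $C_s^S-C_s$ is at most $\|T_{2s}^S-T_{2s}\|$. □

**LEMMA 4.** *Let $P$ be a distribution on pairs $(c,a)$ of a context and a label, and let $\widehat P$ be any real function on such pairs. Let $\phi(c)$ be an action $y$ minimizing $\sum_a\widehat P(c,a)L(a,y)$. Under $P$, the expected loss of $\phi$ exceeds that of any other rule by at most $\sum|P-\widehat P|$.*

PROOF. For another rule $\psi$, let $\Delta(c,a)=L(a,\phi(c))-L(a,\psi(c))$. Then $|\Delta|\le1$ and $\sum\widehat P\Delta\le0$. Hence $\sum P\Delta\le\sum(P-\widehat P)\Delta\le\sum|P-\widehat P|$. □

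**THEOREM 5 (MATRIX BERNSTEIN [20]).** *Let $X_1,\dots,X_N$ be independent symmetric $g\times g$ matrices of mean zero, with $\|X_j\|\le R$ and $\|\sum_j\mathbf EX_j^2\|\le v$. Then*
$$\Pr\Big[\big\|\textstyle\sum_jX_j\big\|\ge\lambda\Big]\le2g\exp\Big(-\frac{\lambda^2}{2v+2R\lambda/3}\Big).$$

### 2.3 Summary of Notation

We use $\|\cdot\|$ for Hilbert space norms and for operator norms. The orthogonal projection onto $V$ is $\Pi_V$, and $U\ominus V$ is the orthogonal complement of $V$ in $U$. Logarithms are natural. Running times count arithmetic operations, with symmetric eigendecomposition as a polynomial time primitive.

We use the following Chernoff bound. If $k$ is binomial with mean at most $d$, and $0<\beta\le1$, then $\mathbf Ee^{\beta k}\le e^{\beta(1+\beta)d}$. Therefore
$$\Pr\big[k\ge(1+\beta)d+\beta^{-1}\log(1/\theta)\big]\le\theta. \tag{1}$$

## 3. THE SUFFICIENCY OF SINGULAR SUBSPACES

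Throughout this section the population is $B$-bounded and otherwise arbitrary. We begin with the inequality that lets second moments control higher ones.

**LEMMA 6.** *For any jointly distributed random vectors $a$ and $b$,*
$$\|\mathbf E\,a\otimes b\|^2\le\|\mathbf E\,aa^T\|\cdot\mathbf E\|b\|^2 .$$

PROOF. Let $b_l$ be the coordinates of $b$ in an orthonormal basis. The left side is $\sum_l\|\mathbf E\,b_la\|^2$. For a unit vector $u$,
$$(\mathbf E\,b_l\langle a,u\rangle)^2\le\mathbf Eb_l^2\cdot\mathbf E\langle a,u\rangle^2\le\mathbf Eb_l^2\cdot\|\mathbf Eaa^T\|.$$
Maximize over $u$ and sum over $l$. □

Let $R$ be an orthogonal projection on $H^{\otimes s}$. Applying the lemma to $a=Rx_j^{\otimes s}$ and $b=x_j^{\otimes(t-s)}$, with $j$ uniform, gives
$$\|(R\otimes I)T_t\|^2\le\|RC_sR\|\,B^{t-s}. \tag{2}$$
Since $T_t$ is symmetric, $R$ may act on any $s$ of the $t$ positions.

**COROLLARY 7.** *If $\Pi$ projects onto the top $k$ eigenvectors of $C_1$, then $\|T_t-\Pi^{\otimes t}T_t\|^2\le tB^t/k$.*

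PROOF. The trace of $C_1$ is at most $B$, so $\|(I-\Pi)C_1(I-\Pi)\|\le B/k$. Project one position at a time. The $t$ pieces removed are orthogonal, and by (2) each has squared norm at most $B^t/k$. □

For a rating matrix, these eigenvectors are the left singular vectors of the $qm\times n$ indicator matrix of $A$. Thus $tq^t/\epsilon^2$ singular vectors carry the joint law of $t$ ratings up to error $\epsilon$. This number depends on neither the size nor the spectrum of $A$.

The space used in Corollary 7 has dimension $k^t$, which is exponential in $t^2$. We now reduce it.

Fix $t\ge2$ and let $h=\lfloor t/2\rfloor$. A *nested family* consists of subspaces $V_s\subseteq U_s$ for $1\le s\le h$, where
$$U_1=H,\qquad U_s=V_{s-1}\otimes V_1\quad(s\ge2).$$
Its *top space* is $V=V_h\otimes V_h$ if $t$ is even, and $V=V_h\otimes V_h\otimes V_1$ if $t$ is odd.

**THEOREM 8.** *Suppose that $\langle u,C_su\rangle\le\gamma B^{s-t}$ for every $s\le h$ and every unit vector $u\in U_s\ominus V_s$. Then $\|T_t-\Pi_VT_t\|^2\le2t\gamma$.*

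PROOF. We pass from $H^{\otimes t}$ to $V$ through a decreasing chain of subspaces. First replace $H$ by $V_1$ in each position in turn. Next, within the first $h$ positions, replace $V_{s-1}\otimes V_1$ by $V_s$ for $s=2,\dots,h$. Then do the same within the next $h$ positions.

The chain has at most $2t$ steps, and the subspaces removed at different steps are orthogonal. Each removed subspace lies in the range of $R\otimes I$, where $R$ projects some $s$ positions onto $U_s\ominus V_s$. By (2), the component of $T_t$ in it has squared norm at most $\gamma$. □

The hypothesis involves only $C_1,\dots,C_h$, and hence at most $t$ tokens from any one object. This will let us learn the law of $t$ tokens from objects that emit only $t$.

## 4. SUFFICIENCY UNDER RANDOM SAMPLING

Suppose we know $\mu$ and $B$, and we see $t$ tokens from each object. We represent a subspace of $H^{\otimes s}$ by a vector valued function on $W^s$ whose coordinates form an orthonormal basis of it.

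#### Algorithm NSVD (nested SVD)

Set $\gamma=\epsilon^2/(200t)$, $\tau_s=\gamma B^{s-t}$ and $r=B^t/\gamma$. Choose disjoint random groups $S_1,\dots,S_{h+1}$ of $N=\lfloor n/(h+1)\rfloor$ objects each. For $s=1,\dots,h$ do the following.

1. Form a basis $G_s$ of $U_s$, namely $G_1(w)=e_w/\sqrt{\mu(w)}$ and
$$G_s(w_1,\dots,w_s)=F_{s-1}(w_1,\dots,w_{s-1})\otimes F_1(w_s)\qquad(s\ge2).$$
Let $g_s$ be its dimension.

2. Put $\Lambda_s=g_sB^{2s}/\tau_s$. Let $\bar G_s$ equal $G_s$ where $\|G_s\|^2\le\Lambda_s$, and zero elsewhere.

3. For $j\in S_s$, let $a_j$ be $\bar G_s$ evaluated at the first $s$ tokens of object $j$, and let $b_j$ be $\bar G_s$ evaluated at the next $s$. Compute
$$\widehat Z=\frac1{2N}\sum_{j\in S_s}(a_jb_j^T+b_ja_j^T).$$

4. Let the columns of $Q_s$ be orthonormal eigenvectors for the eigenvalues of $\widehat Z$ that exceed $2\tau_s$, keeping at most $r$ of them. Let $V_s$ be the subspace with basis $F_s=Q_s^TG_s$.

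Finally, let $F$ be the product basis of the top space. Let $\widehat c$ be the average of $F$ over the token strings of the objects in $S_{h+1}$. Output $\widehat T(w)=\langle\widehat c,F(w)\rangle$.

**THEOREM 9.** *There is an absolute constant $C_0$ such that the following holds for $t\ge2$ and $0<\epsilon<1$. For every $B$-bounded population of size*
$$n\ge(2t/\epsilon)^{C_0}\big(|W|B^{2t}+B^{4t}\big)\log(2|W|B), \tag{3}$$
*NSVD achieves $\|\widehat T-T_t\|\le\epsilon$ with probability at least $1-\epsilon$. It runs in time polynomial in $n$, and $\widehat T$ and its marginals can be evaluated in that time.*

PROOF. *The groups.* We have $B^{2s}/\tau_s^2=r^2$. By Lemma 3 and Markov's inequality, except with probability $hr^2/N+9B^t/(N\epsilon^2)$,
$$\|C_s^{S_s}-C_s\|\le\tau_s\quad(s\le h),\qquad\|T_t^{S_{h+1}}-T_t\|\le\epsilon/3. \tag{4}$$
Fix groups that satisfy (4). Consider stage $s$, and condition on the tokens of the earlier groups. This fixes $G_s$ and does not affect the tokens of $S_s$. We drop the subscript $s$ from $G,g,\tau,\Lambda$. If $g=0$ there is nothing to prove at this stage.

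*Truncation.* Let $y_j$ and $z_j$ be the means of $G$ and $\bar G$ under $\nu_j^{\otimes s}$. Then $y_j$ is the coordinate vector of $\Pi_{U_s}x_j^{\otimes s}$.

Let $E$ be the set where $\|G\|^2>\Lambda$. The mean of $\|G\|^2$ under $\mu^{\otimes s}$ is $g$, so $\mu^{\otimes s}(E)\le\tau B^{-2s}$. Bessel's inequality gives
$$\|y_j-z_j\|^2\le\|x_j^{\otimes s}\mathbf 1_E\|^2\le\tau,\qquad\|z_j\|^2\le\|x_j^{\otimes s}\|^2\le B^s. \tag{5}$$

*Concentration.* The vectors $a_j$ and $b_j$ are independent, each with mean $z_j$. Hence $\widehat Z$ has mean $Z=\frac1N\sum_{j\in S_s}z_jz_j^T$.

Let $Y_j=(a_jb_j^T+b_ja_j^T)/2$. Then $\|Y_j\|\le\Lambda$ and
$$Y_j^2\preceq\tfrac12\big(\|b_j\|^2a_ja_j^T+\|a_j\|^2b_jb_j^T\big).$$
Since $\nu_j^{\otimes s}\le B^s\mu^{\otimes s}$, we have $\mathbf Ea_ja_j^T\preceq B^sI$ and $\mathbf E\|a_j\|^2\le B^sg$. The same holds for $b_j$. Thus $\mathbf EY_j^2\preceq gB^{2s}I=\Lambda\tau I$.

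Apply Theorem 5 to $Y_j-\mathbf EY_j$, with $R=2\Lambda$, $v=N\Lambda\tau$ and $\lambda=N\tau$. Since $\Lambda/\tau=gr^2$,
$$\Pr\big[\|\widehat Z-Z\|\ge\tau\big]\le2g\exp\Big(-\frac{3N}{10gr^2}\Big). \tag{6}$$

*The subspace.* Suppose $\|\widehat Z-Z\|<\tau$. By Weyl's inequality, $\widehat Z$ has no more eigenvalues above $2\tau$ than $Z$ has above $\tau$. The matrix $Z$ is positive semidefinite with trace at most $B^s$, so there are at most $B^s/\tau=r$ of them. Step 4 therefore keeps them all.

Let $u$ be the coordinate vector of a unit vector in $U_s\ominus V_s$. Then $u^T\widehat Zu\le2\tau$, and so $u^TZu\le3\tau$. By (5) and the triangle inequality,
$$\frac1N\sum_{j\in S_s}\langle u,y_j\rangle^2\le(\sqrt{3\tau}+\sqrt\tau)^2\le8\tau.$$
By (4), the quadratic form of $C_s$ at this vector is at most $9\tau$. If all stages succeed, Theorem 8 applies with $9\gamma$ in place of $\gamma$, and
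$$\|T_t-\Pi_VT_t\|\le\sqrt{18t\gamma}<\epsilon/3. \tag{7}$$

*The coefficients.* Given the earlier stages, $\widehat T$ has mean $\Pi_VT_t^{S_{h+1}}$. Its expected squared distance from this mean is at most $B^t\dim V/N\le B^tr^3/N$. The distance therefore exceeds $\epsilon/3$ with probability at most $9B^tr^3/(N\epsilon^2)$. When it does not, (4) and (7) give $\|\widehat T-T_t\|\le\epsilon$.

*The sample size.* We have $g_1=|W|$, $g_s\le r^2$ for $s\ge2$, and $r=200tB^t/\epsilon^2$. Under (3) with $C_0$ large, the failure probabilities above, including (6) for each stage, sum to at most $\epsilon$.

*The running time.* All vectors have dimension at most $\max(|W|,r^3)$. The function $\widehat T$ is evaluated through the recursion that defines $F_s$. It is multilinear in $F_1(w_1),\dots,F_1(w_t)$, so a position is integrated out by replacing $F_1(w_l)$ with its mean under $\mu$. □

#### Remarks

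1. No spectral gap is used. The subspaces need not be close to any fixed subspaces. It is enough that every discarded direction has small second moment.

2. The output sees a token only through $F_1(w)$, its embedding by the SVD of pair counts. The later stages learn how to combine these embeddings, at a sample cost that does not depend on $|W|$.

## 5. DATA MINING

### 5.1 Information Retrieval

Let $W$ be a vocabulary, and let document $j$ consist of $t\ge2$ independent words from an arbitrary distribution $\nu_j$. Let $\bar\nu$ be the average of the $\nu_j$. It need not be known.

**COROLLARY 10.** *Suppose $\nu_j\le B\bar\nu$ for all $j$, where $B$ is known, and suppose (3) holds with a sufficiently large absolute constant. With probability $1-\epsilon$ one can compute, in polynomial time, an efficiently evaluable function on $W^t$ within $\ell_1$ distance $\epsilon$ of $\frac1n\sum_j\nu_j^{\otimes t}$.*

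PROOF. Put each document in a pilot set independently with probability $1/2$. Let $\widehat\nu$ be the empirical distribution of the first words of the pilot documents. With $\theta=1/(6t)$, define $\mu=(1-\theta)\widehat\nu+\theta/|W|$.

By Chernoff bounds, two things hold with probability $1-\epsilon/4$. The pilot has at most $(1+\theta)n/2$ members. Every word with $\bar\nu(w)\ge\theta/|W|$ is counted at least $(1-\theta)n\bar\nu(w)/2$ times. Together they give $\mu\ge(1-3\theta)\bar\nu$ everywhere.

The remaining documents are then $B'$-bounded with respect to $\mu$, where $B'=B/(1-3\theta)$ and $(B')^t\le2B^t$. Apply Theorem 9 to them with accuracy $\epsilon/2$. Given their number, they form a uniform sample of the corpus. By Lemma 3, with reference distribution $\bar\nu$ on its support, their average law is within $\epsilon/2$ of that of the corpus with probability $1-\epsilon/4$. □

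#### 5.1.1 Discussion

The first stage of NSVD is a form of latent semantic indexing: an SVD of word co-occurrences, weighted by inverse square root frequency. By Corollary 10 and Lemma 4, the resulting word vectors suffice to predict a word of a fresh document from its other words, within $\epsilon$ of the best rule. The corpus may have as many topics as documents.

The same corollary applies when a web page draws $t$ links from its own distribution over sites. It also applies when a user makes $t$ independent choices of items to rate, with unknown probabilities that may depend on the user and the rating. In both cases the ratio bound $B$ is required, and what is learned is the law of the observed choices.

### 5.2 Collaborative Filtering

Call a predictor *separable* if it applies one fixed rule to the row index $i$ and the revealed entries of column $j$. Let $\mathrm{SEP}(A)$ be the least risk on $A$ of a separable predictor, chosen with full knowledge of $A$. Such a predictor has the same risk under every ordering of the columns, so $\mathrm{OPT}(A)\le\mathrm{SEP}(A)$. Lemma 11 in the Appendix shows that the two are close. We therefore compete with $\mathrm{SEP}(A)$.

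#### A Collaborative Filtering Algorithm

Let $\epsilon_0=\epsilon/10$ and $\beta=\delta/(2C_0+9)$. Given that a position is omitted, the number $k$ of revealed entries in its column has distribution $\mathrm{Bin}(m-1,p)$. Let $t$ be the least integer with $\Pr[k\ge t]\le\epsilon_0$. Since $d\ge1$, we have $t\ge2$. Put $\epsilon'=\epsilon_0q^{-\beta t}$.

1. Split the columns at random into two halves. Perform the remaining steps twice, with each half in turn used for training and the other for prediction.

2. Call a training column *usable* if it has at least $t$ revealed entries. For each usable column, draw $t$ indices from $[m]$ uniformly with replacement. Replace the distinct indices by distinct revealed pairs $(i,A_{ij})$, chosen uniformly at random, keeping the pattern of repetitions.

3. Run NSVD on these strings, with $W=[m]\times[q]$, $\mu$ uniform, $B=q$ and accuracy $\epsilon'$.

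4. To predict position $(i,j)$ in the other half, list the revealed pairs $w_1,\dots,w_k$ of column $j$ in random order. If $k\ge t$, act arbitrarily. Otherwise choose $y$ to minimize
$$\sum_a\widehat T_{k+1}\big(w_1,\dots,w_k,(i,a)\big)\,L(a,y),$$
where $\widehat T_{k+1}$ is the marginal of $\widehat T$ on its first $k+1$ positions.

#### Analysis of the Algorithm

PROOF OF THEOREM 1. By (1),
$$t\le(1+\beta)d+\beta^{-1}\log(1/\epsilon_0)+1. \tag{8}$$
For large $C$, the condition on $m$ makes $t/m$ as small as we wish. In particular, $t$ uniform indices are distinct with probability at least
$$(1-t/m)^t\ge q^{-\beta t}. \tag{9}$$

*Usable columns.* We have $\Pr[\mathrm{Bin}(m,p)=l+1]=\frac d{l+1}\Pr[k=l]$, and $\Pr[k\ge t-1]>\epsilon_0$ by the choice of $t$. By Cauchy–Schwarz, a column has at least $t$ revealed entries with probability
$$\mathbf E\Big[\frac d{k+1}\mathbf 1[k\ge t-1]\Big]\ge\frac{d\,\epsilon_0^2}{\mathbf E[k+1]}\ge\frac{\epsilon_0^2}2 .$$
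Hence there are at least $\epsilon_0^2n/8$ usable training columns, except with probability $\epsilon_0$.

Usability does not depend on the contents of a column. So, given their number, the usable columns form a uniform sample of all columns. Given its size, the revealed set of a column is uniform. Step 2 therefore produces exactly $t$ independent tokens from $\nu_j$, independently for different columns.

*The sample size.* By (8), there is a constant $C'$, depending only on $q$ and $\delta$, such that
$$(2t/\epsilon')^{C_0}\le\epsilon^{-C'}q^{(2C_0+1)\beta d},\qquad q^{2t}\le\epsilon^{-C'}q^{(2+2\beta)d},\qquad q^{4t}\le\epsilon^{-C'}q^{(4+4\beta)d}.$$
Since $(2C_0+5)\beta\le\delta$, the hypothesis on $n$ implies that $\epsilon_0^2n/8$ satisfies (3) with accuracy $\epsilon'$.

*The estimate.* By Theorem 9, $\widehat T$ is within $\epsilon'$ of the moment tensor of the usable columns, except with probability $\epsilon_0$. By Lemma 3, that tensor is within $\epsilon'$ of $T_t$, except with probability $\epsilon_0$. The same is true of $T_t^S$, where $S$ is the prediction half. Altogether, with probability at least $1-4\epsilon_0$,
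$$\|\widehat T-T_t^S\|\le3\epsilon'. \tag{10}$$

*The risk.* Fix a split and an estimate $\widehat T$ that satisfy (10). The omissions in $S$ are independent of both.

Fix $k<t$, and consider a uniform position in $S$, conditioned on being omitted and on $k$ other entries of its column being revealed. The string $(w_1,\dots,w_k,(i,A_{ij}))$ has the law with density $T_{k+1}^S$, conditioned on its items being distinct. Restrict $\widehat T_{k+1}$ to such strings and rescale it by the same constant. This does not change the action chosen in Step 4. By (9) and (10), the two resulting measures are within $3\epsilon_0$ in $\ell_1$.

By Lemma 4, Step 4 loses at most $3\epsilon_0$ against any separable rule on $S$, and in particular against the rule attaining $\mathrm{SEP}(A)$. The case $k\ge t$ costs $\epsilon_0$, and the failure of (10) costs $4\epsilon_0$. Averaging over the two halves, the risk is at most $\mathrm{SEP}(A)+8\epsilon_0$. Lemma 11 gives $\mathrm{SEP}(A)\le\mathrm{OPT}(A)+2\epsilon_0$. □

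### 5.3 The Limits of Mining Arbitrary Data

PROOF OF THEOREM 2(a). We replace NSVD by the minimum distance estimate [7]. Let $\mathcal F$ be the set of $t$-token laws of all matrices with $K=\lceil q^t/\epsilon'^2\rceil$ columns. Then $|\mathcal F|\le q^{mK}$. By Lemma 3, some $P^*\in\mathcal F$ is within $\ell_1$ distance $\epsilon'$ of the average law $P$ of the usable columns.

Consider the sets $\{w:P_1(w)>P_2(w)\}$ for $P_1,P_2\in\mathcal F$. By Hoeffding's inequality, $O(mq^t/\epsilon'^4)$ strings estimate the $P$-probabilities of all these sets within $\epsilon'$, except with probability $\epsilon'$. Choose $\widehat P\in\mathcal F$ to minimize its largest disagreement with these estimates.

The disagreement of $P^*$ is at most $2\epsilon'$, and so is that of $\widehat P$. The two therefore differ by at most $4\epsilon'$ on the set $\{\widehat P>P^*\}$. It follows that $\sum|\widehat P-P|\le9\epsilon'$.

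The proof of Theorem 1 used (10) only as an $\ell_1$ bound. It now goes through, after rescaling $\epsilon$ by a constant. By (8), the number of columns needed is at most $\epsilon^{-C}mq^{(1+9\beta)d}$, and $9\beta\le\delta$. □

#### A Hard Matrix

Identify $[q]$ with $\mathbb Z_q$. Let $K=\lceil q^{(1-\delta/4)d}\rceil$ and $\eta=1/d^2$. Choose a uniform matrix $\Theta\in\mathbb Z_q^{m\times K}$, and independent uniform *types* $c(j)\in[K]$. Put $X_{ij}=\Theta_{i,c(j)}$. Obtain $A$ from $X$ by replacing each entry, independently with probability $\eta$, by a fresh uniform symbol.

Consider the separable rule that knows $\Theta$, finds a column of $\Theta$ agreeing with the revealed entries, and predicts from it. With probability $1-o(1)$, at least $(1-\delta/8)d$ entries of the column are revealed, and neither they nor the target were replaced. A wrong type then agrees with probability at most $Kq^{-(1-\delta/8)d}=o(1)$. Hence $\mathbf E\,\mathrm{OPT}(A)\le\mathbf E\,\mathrm{SEP}(A)=o(1)$.

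PROOF OF THEOREM 2(b). Give the predictor all the types. The probability that row $i$ is revealed in some other column of type $c(j)$ is at most $np/K=o(1)$. Outside this event, $A_{ij}$ is uniform and independent of everything the predictor sees. □

For part (c) we use the cumulant method of Schramm and Wein [18], in the dual form of [19].

PROOF OF THEOREM 2(c). Let $e_0=(i,j)$, and let $\chi_a$, $a\in\mathbb Z_q$, be the characters of $\mathbb Z_q$. A centered indicator is a combination of nontrivial characters whose coefficients have moduli summing to at most 1. So it suffices to bound the correlation of $f$ with $x=\chi_{a_0}(A_{e_0})$, for $a_0\ne0$.

A *labeled set* $\alpha$ is a set of positions other than $e_0$, each with a nonzero label $\alpha_e\in\mathbb Z_q$. Write $\alpha\subseteq\alpha'$ when $\alpha$ is a restriction of $\alpha'$. For $a\ne0$ define
$$\xi_{e,a}=\mathbf E[\chi_a(A_e)\mid X]=(1-\eta)\chi_a(X_e),\qquad h_{e,a}=\frac{\overline{\chi_a(A_e)}}{q\,\pi_e}.$$
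Here $\pi_e\ge\eta/q$ is the conditional probability, given $X$, of the value that $A_e$ takes. Then $|h_{e,a}|\le1/\eta$, and
$$\mathbf E[h_{e,a}\,\chi_b(A_e)\mid X]=\mathbf 1[a=b]\quad\text{for all }b\in\mathbb Z_q. \tag{11}$$
Let $\chi_\alpha$, $\xi_\alpha$ and $h_\alpha$ be the products over $e\in\alpha$ of $\chi_{\alpha_e}(A_e)$, $\xi_{e,\alpha_e}$ and $h_{e,\alpha_e}$. Let $\kappa_\alpha$ be the joint cumulant of $\xi_{e_0,a_0}$ and the variables $\xi_{e,\alpha_e}$, $e\in\alpha$.

Put $D=\lfloor q^{\delta d/40}\rfloor$ and fix the revealed positions. Let $u=\sum\kappa_\alpha h_\alpha$, where the sum is over labeled sets of at most $D$ revealed positions. The entries of $A$ are independent given $X$. So for any such set $\alpha'$, equation (11) and the moment–cumulant formula give
$$\mathbf E[u\chi_{\alpha'}]=\sum_{\alpha\subseteq\alpha'}\kappa_\alpha\,\mathbf E\xi_{\alpha'\setminus\alpha}=\mathbf E[\xi_{e_0,a_0}\xi_{\alpha'}]=\mathbf E[x\chi_{\alpha'}].$$
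The $\chi_{\alpha'}$ span the functions of degree at most $D$. Hence $\mathbf E[fx]=\mathbf E[fu]$. By Cauchy–Schwarz it remains to show that $\mathbf E|u|^2=o(1)$, where we now also average over the revealed positions.

By (11) with $b=0$, the $h_\alpha$ with different supports are orthogonal. A support of size $s$ has at most $q^s$ labelings, and it is revealed with probability $p^s$. Therefore
$$\mathbf E|u|^2\le\sum_{|\alpha|\le D}(pq/\eta^2)^{|\alpha|}\,|\kappa_\alpha|^2. \tag{12}$$

View $\alpha\cup\{e_0\}$ as a bipartite graph with $\ell=|\alpha|+1$ edges, $a$ rows and $b$ columns. By Lemma 12, $\kappa_\alpha=0$ unless this graph is connected and $a\le\ell/2$, and in all cases $|\kappa_\alpha|\le\ell^{3\ell}K^{-(b-1)}$. For a nonzero term, put $g=\ell-a-b+1$. Then $g\ge0$ and $b-1+g=\ell-a\ge\ell/2$.

At most $m^{a-1}n^{b-1}(q\ell^2)^{\ell-1}$ labeled sets have given parameters $\ell,a,b$. Also
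$$p^{\ell-1}m^{a-1}n^{b-1}K^{-2(b-1)}=d^{\ell-1}\Big(\frac n{mK^2}\Big)^{b-1}m^{-g}\le d^{\ell}q^{-\delta d\ell/4},$$
because $n/(mK^2)$ and $1/m$ are both at most $q^{-\delta d/2}$. So (12) is at most
$$\sum_{\ell=2}^{D+1}\ell^2\big(q^2d^5\ell^8q^{-\delta d/4}\big)^\ell .$$
Since $\ell^8\le256\,q^{\delta d/5}$, the expression in parentheses tends to zero uniformly in $\ell$. The sum is $o(1)$. □

Two questions remain open. One is whether the term $q^{2d}$ added to $m$ in Theorem 1 can be removed, which matters only when $m<q^{2d}$. The other is whether hardness for $1<\alpha<2$, where $n=mq^{\alpha d}$, follows from a standard complexity assumption.

## 7. APPENDIX

The oracle could gain over a separable rule by elimination, since a column identified in one place cannot appear in another. The first lemma shows that this gain is small. Comparisons of this kind are a theme of compound decision theory; see [10]. The proof differentiates entropy in the omission rate, as in the area theorem of coding theory.

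**LEMMA 11.** *Fix $q$ and $\delta$. There is a constant $C$ such that, if $1\le d\le m-1$, $0<\epsilon<1/2$ and $n\ge\epsilon^{-C}q^{(1+\delta)d}$, then $\mathrm{SEP}(A)\le\mathrm{OPT}(A)+\epsilon$ for every $A$.*

PROOF. Permute the columns by a uniform permutation $\sigma$. For a set $\Omega$ of positions, let $\mathcal H(\Omega)$ be the entropy of the permuted entries in $\Omega$, and let $\Omega_j$ be the part of $\Omega$ in column $j$. Let $\Omega$ contain each position independently with probability $\rho$, and define
$$\Phi(\rho)=\mathbf E\Big[\sum_j\mathcal H(\Omega_j)-\mathcal H(\Omega)\Big]\ge0 .$$
Write $\mathrm{SEP}_\rho$ and $\mathrm{OPT}_\rho$ for the two risks at rate $\rho$.

*From risk to entropy.* The derivative of $\mathbf E\,\mathcal H(\Omega)$ is $\sum_e\mathbf E[\mathcal H(\Omega\cup e)-\mathcal H(\Omega\setminus e)]$, and likewise for each column. So $\Phi'(\rho)/(mn)$ is an average conditional mutual information: the information that the other columns give about an omitted entry, given the revealed entries of its own column.

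Apply Lemma 4 with the position and all of $A^*$ as context. Let $\widehat P$ have the true law of the context, but use the conditional law of the label given its own column only. The resulting rule is separable. Pinsker's inequality gives
$$\mathrm{SEP}_\rho-\mathrm{OPT}_\rho\le\sqrt{2\Phi'(\rho)/(mn)} .$$

Let $\zeta=\epsilon/2$ and $p_+=p+\zeta/m$. By the mean value theorem, some $\rho\in[p,p_+]$ has $\Phi'(\rho)\le m\Phi(p_+)/\zeta$. The oracle may discard data, so $\mathrm{OPT}_\rho\le\mathrm{OPT}_p$. The revealed sets of one column at rates $p$ and $\rho$ can be coupled to agree with probability at least $1-\zeta$, so $\mathrm{SEP}_p\le\mathrm{SEP}_\rho+\zeta$. Thus
$$\mathrm{SEP}_p-\mathrm{OPT}_p\le\zeta+\sqrt{2\Phi(p_+)/(\zeta n)} .$$
It remains to show that $\Phi(p_+)\le\zeta^3n/2$.

*The entropy bound.* Fix $\Omega$, and let $Y_j$ be the list of entries in $\Omega_j$. The quantity averaged in $\Phi$ is $\sum_jI(Y_j;Y_1,\dots,Y_{j-1})$. Its $j$th term is at most $I(Y_j;\sigma(1),\dots,\sigma(j-1))$.

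Put $k=|\Omega_j|$ and $r=n-j+1$. Given $\sigma(1),\dots,\sigma(j-1)$, the law of $Y_j$ is the empirical distribution of the patterns on $\Omega_j$ in a uniform sample of $r$ columns. A pattern of overall frequency $\pi$ has sample frequency with variance at most $\pi/r$, and there are at most $q^k$ patterns. Relative entropy is at most $\chi^2$ divergence, so the term is at most $q^k/r$. It is also at most $k\log q$.

At rate $p_+$ we have $\mathbf Ek\le d+1$ and $\mathbf Ek^2\le(d+2)^2$. Let
$$\theta=\frac{\zeta^3}{4(2d+3)\log q},\qquad k_0=(1+\delta/2)(d+1)+\frac4\delta\log\frac1\theta .$$
By (1), $\Pr[k\ge k_0]\le\theta^2$. Use the bound $k\log q$ when $r\le\theta n$ or $k\ge k_0$, and the bound $q^k/r$ otherwise. With Cauchy–Schwarz for the case $k\ge k_0$, this gives
$$\frac{\Phi(p_+)}n\le(2d+3)\,\theta\log q+\frac{q^{k_0}}{\theta n}.$$
The first term equals $\zeta^3/4$. Since $q^{k_0}/\theta\le q^{(1+\delta/2)d}(d/\epsilon)^{O(1)}$, the second is at most $\zeta^3/4$ when $C$ is large. □

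The second lemma bounds the cumulants of Section 5.3. Conditioning on the types follows Even, Giraud and Verzelen [9].

**LEMMA 12.** *Suppose $\alpha\cup\{e_0\}$ has $\ell$ edges and $b$ columns. Then $|\kappa_\alpha|\le\ell^{3\ell}K^{-(b-1)}$. Moreover $\kappa_\alpha=0$ unless the graph is connected and each of its rows has degree at least two.*

PROOF. Recall that the joint cumulant is multilinear and is given by
$$\kappa(Z_1,\dots,Z_s)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{J\in\mathcal P}\mathbf E\prod_{l\in J}Z_l, \tag{13}$$
where $\mathcal P$ ranges over the partitions of $[s]$. The moduli of the coefficients sum to at most $s^s$. The cumulant vanishes if the variables split into two nonempty independent families.

Write $\xi_e$ for the variable on edge $e$. The law of total cumulance [4] states that
$$\kappa_\alpha=\sum_{\mathcal P}\kappa\Big(\kappa(\xi_e:e\in J\mid c)\ :\ J\in\mathcal P\Big),$$
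where $\mathcal P$ ranges over the partitions of the $\ell$ edges. There are at most $\ell^\ell$ of these.

Given the types $c$, each $\xi_e$ has mean zero and depends on a single entry of $\Theta$. The inner cumulant therefore equals $\omega_JI_J$. Here $I_J$ is the indicator that all columns of $J$ have the same type. The constant $\omega_J$ satisfies $|\omega_J|\le|J|^{|J|}$, and it is zero unless $|J|\ge2$ and $J$ lies in one row.

The term of $\mathcal P$ is thus $\big(\prod_J\omega_J\big)\,\kappa(I_J:J\in\mathcal P)$. Join two columns when they occur in a common block $J$. The types are independent, so the last cumulant vanishes unless this connects all $b$ columns. This proves the second assertion.

Now expand that cumulant by (13). For a family of blocks, the expectation of the product of their indicators is $K^{-f}$, where $f$ is the number of edges in a spanning forest of the joins they create. In each product of (13), the forests together connect all $b$ columns, so they have at least $b-1$ edges in total. Hence $|\kappa(I_J:J\in\mathcal P)|\le\ell^\ell K^{-(b-1)}$.

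Finally $\prod_J|\omega_J|\le\ell^\ell$. Summing over $\mathcal P$ gives the first assertion. □
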